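# Tight Limits on Improving the Directed Connection Formulation for Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leitner, Raidl and Pferschy found that the linear relaxation of their directed connection formulation for $b_{\max}$-survivable network design was integral on almost all instances they could solve. We determine how much this bound can be improved in the worst case. The problem contains hop-constrained Steiner trees as a special case. There we prove that the worst-case ratio between the standard layered graph bound and the connection bound is exactly $H-2$, for every hop limit $H\ge 4$. In terms of the customer set $C$, with unrestricted $H$, the ratio reaches $\sqrt{|C|}/2$. For every fixed $\varepsilon>0$ it reaches $\Omega(|C|^{1/2-\varepsilon})$ on graphs of size polynomial in $|C|$. For the full problem, with node-disjoint paths and prizes, no relaxation can gain more than a factor $O(\sqrt{|C|})$. Without branch lines and prizes, the supremum of the possible gain is two.

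**Keywords:** Network Design, Path Formulations, Layered Graphs, Integrality Gap

## 1 Introduction

In a fiber optic access network, some customers need protection against single failures. Two node-disjoint routes all the way to such a customer can be expensive. The $b_{\max}$-Survivable Network Design Problem ($b_{\max}$-SNDP) therefore lets the protected part end early and covers the remaining distance by an unprotected *branch line* of bounded length.

Leitner, Raidl and Pferschy [12] solve this problem by branch-and-price, with one column for each way of connecting a customer. Their directed model (dCol) is the strongest of the four formulations they compare, and it rarely needed branching in their experiments. We ask how much room is left above its linear programming (LP) bound.

A column of (dCol) describes one customer's requirement exactly. However, different customers may share an arc while disagreeing about where it lies on the branch line. Layered graph models remove this disagreement by keeping a separate copy of the arc for each position. We show that this change alone can be worth a factor that grows linearly with $b_{\max}$, and we find the exact worst-case factor for hop-constrained trees. As a function of the number of customers, layering achieves the largest gain that any formulation can achieve, up to a constant.

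Section 2 defines the models and Section 3 discusses earlier work. Section 4 proves the exact ratio $H-2$. Section 5 gives examples with few customers or few nodes. Section 6 bounds the gain of arbitrary formulations for the full problem, and Section 7 lists open questions.

## 2 Problem Definition

An instance consists of a simple graph $G=(V,E)$, a root $r$, edge costs $c_e\ge0$, edge lengths $l_e\ge 0$, and customers $C=C_1\cup C_2$.

- A *connection* for a type-1 customer $k\in C_1$ is a path from $r$ to $k$.
- A *connection* for a type-2 customer $k\in C_2$ is a cycle through $r$ and a *branch node* $j$, together with a *branch line* from $j$ to $k$ of length at most $b_{\max}(k)$. The case $j=k$ is allowed.

As in [12], the distance from $r$ to each $k\in C_2$ is assumed to exceed $b_{\max}(k)$. A subgraph *serves* a customer if it contains a connection for that customer. For $k\in C_2$ it suffices to have a walk of length at most $b_{\max}(k)$ to $k$ from a cycle through $r$: start at the walk's last node on the cycle and remove loops.

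The OPT variant asks for a cheapest subgraph serving all customers. In the SST variant, customer $k$ may remain unserved at the price of its prize $\pi_k\ge0$. We write $\mathrm{opt}$ for the optimal value.

In a *directed connection*, the cycle has one of its two orientations and the path points towards the customer. The LP relaxation of (dCol) has a weight $\lambda^k_p\ge0$ for each directed connection $p$ of $k$, arc variables $a\ge0$, and $y\in[0,1]^C$:

$$\min \sum_{(u,v)} c_{uv}a_{uv}+\sum_{k\in C}\pi_k(1-y_k) \tag{1}$$

$$\sum_p\lambda^k_p\ge y_k \qquad \forall k\in C \tag{2}$$

$$\sum_{p\ni(u,v)}\lambda^k_p\le a_{uv}\qquad \forall k\in C,\ \forall (u,v) \tag{3}$$

$$a_{uv}+a_{vu}\le1\qquad \forall \{u,v\}\in E. \tag{4}$$

In the OPT variant, $y$ is fixed to one. The model (Col) uses undirected connections and edge variables $x_e$, and omits (4). The two LP values satisfy $z_{\rm Col}\le z_{\rm dCol}\le \mathrm{opt}$ [12, Section 5 and Theorem 7].

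**Hop instances.** Let $G_0$ be a graph with unit lengths and a node $s$. Add nodes $r,r'$ and a triangle on $r,r',s$ whose edges have cost zero and length $H+1$. All customers lie in $G_0-s$, have type 2 and $b_{\max}(k)=H$, and must be served. We call this a *hop instance*.

Its only possible branch node is $s$, so it is a hop-constrained Steiner tree problem in $G_0$. We fix an orientation of the triangle and identify connections with paths from $s$ that have at most $H$ arcs.

**The layered model.** For a hop instance, call a walk in $G_0$ *admissible* if it starts at $s$, never returns to $s$, and has at most $H$ arcs. The model (Lay) has a variable $X^i_{uv}\ge0$ for the *copy* of arc $(u,v)$ at position $i\in\{1,\dots,H\}$. It minimizes $\sum_{i}\sum_{(u,v)}c_{uv}X^i_{uv}$. For each customer there must be a probability distribution on admissible walks to that customer with

$$\Pr[\text{the } i\text{-th arc is }(u,v)]\le X^i_{uv}\qquad\forall i,\ \forall (u,v). \tag{5}$$

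By the max-flow min-cut theorem, this is the directed cut relaxation on the layered graph [10], without further valid inequalities. Its flow form has polynomial size. We denote its value by $z_{\rm Lay}$. Breadth-first search in an optimal solution shows $z_{\rm Lay}\le\mathrm{opt}$.

## 3 Related Work

The orientation used in (dCol) is due to Chimani et al. [4]. Path formulations for hop- and delay-constrained trees are studied in [5, 9, 13]. Gouveia, Simonetti and Uchoa [10] introduced the layered cut model for hop-constrained spanning trees. They proved that it is at least as strong as the hop-indexed flow model, whose bound equals that of the path formulation. Copying each arc value into every layer shows that the gain is at most $H-1$. We know of no earlier proof that it can grow linearly with $H$.

For directed Steiner trees, Zosin and Khuller [18] showed that the flow relaxation has integrality gap $\Omega(\sqrt{|C|})$. Li and Laekhanukit [14] obtained a gap polynomial in the number of nodes. These gaps transfer to (dCol), and we do not claim them as new. In those instances each arc can occupy only one position, so layering gains nothing. Relaxations that record entire path prefixes do overcome them [7, 16].

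Section 5 modifies the Zosin–Khuller scheme so that recording the position alone suffices. It indexes nodes by words, as in the coded caching arrays of Yan et al. [17], and uses set systems with small intersections in the manner of Nisan and Wigderson [15]. Customers on several scales that share expensive edges, as in Section 4, also appear in the logarithmic cost-distance gap of Gholami and Hajiaghayi [8].

Section 6 uses the standard greedy density method and the idea of joining many paths at one node [2, 3]. The additional difficulty is that branch nodes must lie on cycles through the root. The closest result we know is the $O(\sqrt{|V|}\log|V|)$-approximation of Khandekar, Kortsarz and Nutov [11] for the two-node-connected group Steiner problem, which has no length bounds.

## 4 Polyhedral Comparison for a Given Hop Limit

### 4.1 The Upper Bound

**Lemma 1** *Every hop instance with $H\ge4$ satisfies $z_{\rm Lay}\le(H-2)\,z_{\rm dCol}$.*

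**Proof** Take a feasible solution of (1)–(4) and scale each customer's weights down to total one. Put $a_{su}=0$ if $u$ is not adjacent to $s$. Define $X^1_{su}=2a_{su}$, and for arcs $(u,v)$ not incident to $s$ define

$$X^2_{uv}=\min\{a_{su},a_{uv}\},\qquad X^i_{uv}=a_{uv}\quad(3\le i\le H-1),\qquad X^H_{uv}=a_{uv}-X^2_{uv}.$$

All other variables are zero. As $2\le H-2$, the cost grows by a factor of at most $H-2$.

Fix a customer $k$. Its paths already satisfy (5) at positions $1,\dots,H-1$. For position 2 this holds because a path with second arc $(u,v)$ has first arc $(s,u)$.

An arc at position $H$ has the form $(u,k)$. Let $\alpha_u$ be the weight of the path $(s,u,k)$, and let $\beta_u$ be the total weight of the paths with $H$ arcs that end in $(u,k)$. Then $\alpha_u\le X^2_{uk}$ and $\alpha_u+\beta_u\le a_{uk}$. For every $u$, move weight

$$\gamma_u=\min\{\beta_u,\ X^2_{uk}-\alpha_u\}$$

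from these long paths to $(s,u,k)$.

The load on $(u,k)$ is now at most $X^2_{uk}$ at position 2. At position $H$ it is $\max\{0,\alpha_u+\beta_u-X^2_{uk}\}\le X^H_{uk}$. The load on $(s,u)$ is at most $a_{su}+\gamma_u\le2a_{su}$. No other load increases. ∎

### 4.2 Instances Approaching the Bound

All our lower bounds on $z_{\rm Lay}$ come from the following form of weak duality.

**Lemma 2** *Let $K\subseteq C$. For each $k\in K$, let $D_k$ be a set of arc copies such that every admissible walk to $k$ uses one of them. If each copy of an arc $(u,v)$ belongs to at most $c_{uv}$ of these sets, then $z_{\rm Lay}\ge|K|$.*

**Proof** By (5), the variables in $D_k$ sum to at least one. Add these inequalities over $k\in K$. ∎

Let $m=H-2\ge2$ and let $q\ge2$ be an integer. Put $Y=\{1,\dots,q\}^{m-1}$ and $N=|Y|$. Besides $s$, the graph has nodes $v_\xi$ and $w_{\xi,\zeta}$ for $\xi,\zeta\in Y$. The customers are the pairs $(t,\omega)$ with $1\le t\le m$ and $\omega\in Y$, and we call $t$ the *class* of the customer. These nodes are joined by the following internally disjoint paths.

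- For all $t$ and $\xi$, a *feeder* of class $t$ leads from $s$ to $v_\xi$ and has $t$ edges. Its first edge costs $(m-t)N/q^t$ and the others are free.
- For all $\xi,\zeta$, a *middle edge* of cost one joins $v_\xi$ and $w_{\xi,\zeta}$.
- For all $t,\xi,\zeta$, a free *drop* with $m+1-t$ edges leads from $w_{\xi,\zeta}$ to the customer
$$\bigl(t,\ (\xi_1,\dots,\xi_{t-1},\zeta_t,\dots,\zeta_{m-1})\bigr).$$

Thus each middle edge has one customer of every class. A customer of class $t$ has $N$ middle edges, namely $q^{t-1}$ at each of $q^{m-t}$ nodes $v_\xi$. In (dCol) all classes can share the middle edges. In (Lay), sharing would force the higher classes to send their more concentrated flow through shorter, more expensive feeders.

**Lemma 3** *This instance satisfies $z_{\rm dCol}\le N\bigl(1+\frac{m(m-1)}{2q}\bigr)$.*

**Proof** For each of its $N$ middle edges, a customer of class $t$ takes the path formed by the feeder of class $t$, that edge, and the drop. This path has $t+1+(m+1-t)=H$ edges. Give it weight $1/N$.

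Set $a=1/N$ on middle edges and drops, and $a=q^{t-1}/N\le1$ on feeders of class $t$. Every edge is used in one direction only, so (4) holds. The cost is

$$\frac{N^2}{N}+\sum_{t=1}^m N\cdot\frac{q^{t-1}}{N}\cdot\frac{(m-t)N}{q^t}=N+\frac Nq\sum_{t=1}^m(m-t).\qquad ∎$$

**Lemma 4** *This instance satisfies $z_{\rm Lay}\ge mN$.*

**Proof** For $k=(t,\omega)$, let $D_k$ consist of

1. the copies at position $t+1$ of the $N$ arcs $(v_\xi,w_{\xi,\zeta})$ that have a drop to $k$, and
2. for each $\tau<t$, the first arcs, at position 1, of the class-$\tau$ feeders to those $v_\xi$ for which $\xi$ and $\omega$ agree in the first $\tau$ letters.

A copy of the first kind belongs to one set. A copy of the second kind belongs to $(m-\tau)N/q^\tau$ sets, which equals its cost. By Lemma 2 it remains to show that every admissible walk to $k$ meets $D_k$.

Suppose the walk starts on the feeder of class $\tau$ to $v_\xi$. It reaches no $w$-node before step $\tau+1$. Its first visit to any customer of class $t'$ is preceded by a traversal of a whole drop of that customer. This visit therefore occurs no earlier than step

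$$\tau+1+(m+1-t')=H+\tau-t'.$$

Hence all visited customers have class at least $\tau$, and one of class $\tau$ can be visited only at step $H$.

If $\tau=t$, the walk has no step to spare. Its arc at position $t+1$ is then of the first kind.

If $\tau<t$, all visited customers have class greater than $\tau$. A drop from $w_{\xi',\zeta'}$ to such a customer ends at a word with the same first $\tau$ letters as $\xi'$. Since the walk avoids $s$, it can change the index $\xi'$ only by passing through a customer, and this preserves the first $\tau$ letters. So $\xi$ and $\omega$ agree in these letters, and the first arc of the walk is of the second kind. ∎

**Theorem 5** *For every $H\ge4$, the supremum of $z_{\rm Lay}/z_{\rm dCol}$ over hop instances with hop limit $H$ is exactly $H-2$.*

**Proof** Combine Lemma 1 with Lemmas 3 and 4, and let $q\to\infty$. ∎

On these instances (Lay) closes asymptotically the whole integrality gap. To see this, buy for each $t$ and each prefix of length $t-1$ one class-$t$ feeder to a node $v_\xi$ with that prefix. Then buy one middle edge per customer. This gives $\mathrm{opt}\le mN+Nm(m-1)/(2q)$.

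**Spanning trees.** Theorem 5 remains true when every node of $G_0-s$ must be a customer. Join each non-customer node other than $s$ to $s$ by a new free path with $H$ edges, and then make all these nodes and all new nodes customers. They are served by the free paths. No admissible walk starting on such a path reaches an old customer, so Lemma 4 still applies to the old customers.

Spanning tree models usually also require the arcs entering each node to sum to one. The solution of Lemma 3 can meet this requirement at the same cost. Let $v_\xi$ and its class-$m$ customer put weight $q^{t-1}/N$ on each feeder of class $t<m$, and the remainder on the free feeder of class $m$. Every other former non-customer has a single loaded entering arc, of some value $\theta$. It takes weight $\theta$ along the initial parts of one old customer's paths, and weight $1-\theta$ along its new free path.

## 5 Instances with Few Customers or Few Nodes

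The instances of Section 4 have exponentially many customers in $H$. We now give much more economical ones, at the price of a constant factor in $H$.

Let $\Sigma$ be a finite alphabet. Let $S_1,\dots,S_m\subseteq\{1,\dots,M\}$ be sets of size $\sigma$, any two of which share at most $\rho$ elements. Put $\Omega=\Sigma^M$ and $q=|\Sigma|^\sigma$. Let $\nu$ be the number of words in $\Sigma^\sigma$ within Hamming distance $\rho$ of a fixed word.

The graph has nodes $s$ and $u_\xi,v_\xi,w_\xi$ for $\xi\in\Omega$. It has $mq$ customers $(t,\omega)$ with $1\le t\le m$ and $\omega\in\Sigma^{S_t}$. The hop limit is $H=3m+3$. The nodes are joined as follows.

- Each edge $\{s,u_\xi\}$ costs $m\nu$, and each edge $\{v_\zeta,w_\zeta\}$ costs one.
- Whenever $\xi$ and $\zeta$ agree outside $S_t$, a free path with $m+t$ edges joins $u_\xi$ and $v_\zeta$. This includes $\xi=\zeta$.
- For all $t$ and $\zeta$, a free path with $2m+1-t$ edges joins $w_\zeta$ and $(t,\zeta|_{S_t})$.

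The free paths are internally disjoint.

**Lemma 6** *This instance satisfies $z_{\rm dCol}\le m\nu+q$ and $z_{\rm Lay}\ge mq$.*

**Proof** Customer $(t,\omega)$ chooses $\xi\in\Omega$ uniformly and obtains $\zeta$ by overwriting the letters in $S_t$ with $\omega$. It takes the path through $u_\xi,v_\zeta,w_\zeta$ that uses the free paths of index $t$. This path has exactly $H$ edges.

Each arc $(s,u_\xi)$ carries weight $1/|\Omega|$, and each arc $(v_\zeta,w_\zeta)$ carries at most $q/|\Omega|$. Over all customers, every edge is used in one direction only. This proves the first bound.

For the second, let $D_{(t,\omega)}$ contain

1. the copies at position $m+t+2$ of all arcs $(v_\zeta,w_\zeta)$ with $\zeta|_{S_t}=\omega$, and
2. all arcs $(s,u_\xi)$, at position 1, for which $\xi|_{S_t}$ is within Hamming distance $\rho$ of $\omega$.

Copies of the first kind belong to one set and those of the second kind to $m\nu$ sets.

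Every free path has at least $m+1$ edges, so an admissible walk traverses at most two of them completely. An admissible walk to $(t,\omega)$ therefore starts with an arc $(s,u_\xi)$, crosses a free path of some index $\tau$ to a node $v_\zeta$, and finishes from $w_\zeta$, where $\zeta|_{S_t}=\omega$. It has at least $H+\tau-t$ arcs, so $\tau\le t$.

If $\tau=t$, the walk has no step to spare and uses a copy of the first kind. If $\tau<t$, then $\xi|_{S_t}$ and $\omega$ differ only within $S_\tau\cap S_t$, so its first arc is of the second kind. Lemma 2 completes the proof. ∎

**Theorem 7**

*(a) For every $m\ge2$ there is a hop instance with $|C|=m^2$, $H=3m+3$ and $z_{\rm Lay}/z_{\rm dCol}\ge\sqrt{|C|}/2$.*

*(b) For every fixed $0<\varepsilon<1/2$ there are hop instances with $|C|$ arbitrarily large, $|V|=O(|C|^{d'})$ for a constant $d'$ depending only on $\varepsilon$, and*

$$\frac{z_{\rm Lay}}{z_{\rm dCol}}\ge\frac{H-3}{6}\ge\frac{|C|^{1/2-\varepsilon}}{4}.$$

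**Proof** If $m\nu\le q$, Lemma 6 gives a ratio of at least $m/2=(H-3)/6$.

For (a), take $|\Sigma|=M=m$, $S_t=\{t\}$ and $\rho=0$. Then $q=m$ and $\nu=1$.

For (b), choose $0<\eta<1/2$ with binary entropy at most $2\varepsilon$, and an integer $d\ge2^{3/\eta}$. Take $\Sigma=\{0,1\}$, $M=d\sigma$ and $\rho=\lfloor\eta\sigma\rfloor$. Then $q=2^\sigma$ and $\nu\le q^{2\varepsilon}$. Put $m=\lfloor q/\nu\rfloor\ge q^{1-2\varepsilon}/2$.

Split the coordinates into $\sigma$ groups of size $d$. Form each $S_t$ by choosing one coordinate from each group, independently and uniformly. Two sets share more than $\rho$ coordinates with probability at most $2^\sigma d^{-\eta\sigma}\le q^{-2}$. There are fewer than $q^2$ pairs, so suitable sets exist.

Finally, $q\le|C|\le q^2$ and $|V|=O(m^2q|\Omega|)=O(q^{d+3})$. ∎

## 6 Limits for Arbitrary Formulations

No relaxation has a value above $\mathrm{opt}$. To bound the gain of arbitrary formulations, it therefore suffices to bound the integrality gap of (Col). We now consider general instances of $b_{\max}$-SNDP.

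### 6.1 Instances with Branch Lines

The *core* of a subgraph consists of $r$ and all nodes on cycles through $r$.

**Lemma 8** *If both ends of a path $P$ lie in the core of $F$, then all nodes of $P$ lie in the core of $F\cup P$.*

**Proof** Let $w\ne r$ be a node of $P$. Delete one edge, or one node other than $w$ and $r$. One of the two subpaths from $w$ to an end of $P$ survives, and that end is still connected to $r$ in $F$. By Menger's theorem, $w$ and $r$ lie on a common cycle. ∎

For the next two lemmas, fix $x\ge0$ with $L=\sum_ec_ex_e>0$ and a set of $\kappa\ge1$ customers. Assume that each customer has nonnegative weights on its connections such that

(W) the weights total at least $1/2$, those of connections containing $e$ total at most $x_e$, and every connection of positive weight costs at most $2L$.

We consider only connections of positive weight. Put

$$m=\lceil\sqrt\kappa\,\rceil,\qquad \delta=65L/\sqrt\kappa .$$

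The *arm* of a path from one of its ends is the longest initial subpath of cost at most $\delta$. It is *proper* if it is not the whole path.

**Lemma 9** *Suppose that one proper arm of a subpath is selected in each of some connections, and that every node lies on selected arms of at most $\mu$ customers. Then these connections have total weight at most $2\mu L/\delta$.*

**Proof** Extend each selected arm by its next edge, so that it costs more than $\delta$. Every edge of an extended arm has an end on the original arm. An edge $e$ thus lies on extended arms of at most $2\mu$ customers, whose total weight is at most $2\mu x_e$. Multiply by $c_e$ and sum over $e$. ∎

**Lemma 10** *Under (W), some subgraph serves one of the $\kappa$ customers at cost at most $3\delta$, or $m$ of them at cost at most $4L+7\delta m$.*

**Proof** Suppose that neither exists. We treat a type-1 connection as a branch line from $r$ with no length bound. Steps 1–3 discard connections, and Step 4 derives a contradiction from those that remain.

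*Step 1: expensive branch lines.* For each connection whose branch line costs more than $\delta$, select the arm of that line from the customer.

Suppose a node $v$ lies on selected arms of $m$ customers, and take one such connection for each. Among those of type 2, choose one whose line has least length from its branch node to $v$. If there is none of type 2, choose any. The chosen connection and the $m$ arms serve all $m$ customers, since no type-2 customer's route becomes longer. They cost at most $2L+\delta m$, which is excluded.

By Lemma 9, these connections have total weight at most $2mL/\delta$. Discard them.

Every remaining connection has type 2, since a type-1 connection of cost at most $\delta$ is excluded. The cycle of a remaining connection $p$ consists of two paths from its branch node $j_p$ to $r$. From now on, the *arms of $p$* are the arms of these two paths from $j_p$. At least one is proper, since otherwise $p$ costs at most $3\delta$. Once $j_p$ is in the core, its customer can be served at an additional cost of at most $\delta$.

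*Step 2: exactly one proper arm.* Suppose a node $v$ lies on the proper arms of such connections of $m$ customers. Buy one of their cycles. Each of the $m$ connections contains a path from $r$ through its branch node to $v$ of cost at most $2\delta$. By Lemma 8, all $m$ customers can be served at cost at most $2L+3\delta m$, which is excluded.

These connections therefore also have total weight at most $2mL/\delta$. Discard them.

*Step 3: two proper arms.* For each remaining $p$, the two arms form a path $P_p$ through $j_p$ of cost at most $2\delta$. If $\alpha$ is one arm, write $\bar\alpha$ for the other. Both contain $j_p$.

Say that $p'$ *captures* $p$ if $j_p$ lies on a subpath of $P_p$, possibly a single node, whose ends both lie on $P_{p'}$. No $p'$ captures connections of $m$ different customers. Otherwise the cycle of $p'$ and Lemma 8 would serve them at cost at most $2L+3\delta m$.

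Call an arm $\alpha$ of $p$ and an arm $\beta$ of $p'$ *linked* if they share a node and neither connection captures the other. Linked arms satisfy

$$P_{p'}\cap\bar\alpha=\emptyset\qquad\text{and}\qquad P_p\cap\bar\beta=\emptyset . \tag{6}$$

Indeed, a node of $P_{p'}\cap\bar\alpha$ and a node of $\alpha\cap\beta$ would enclose $j_p$ on $P_p$. The second equation is symmetric.

Repeat the following as long as possible. Find an arm of a remaining connection such that fewer than $2m$ customers have a remaining connection with an arm linked to it. Select this arm and discard its connection.

Consider selected arms of $g$ different customers that pass through one node, one arm per customer. Any two are linked, or one of the two connections captures the other. Each arm is linked to at most $2m-1$ of those selected later, and each connection captures at most $m-1$ of the others. Hence $\binom g2\le(3m-2)g$, so $g\le6m$. By Lemma 9, this step discards weight at most $12mL/\delta$.

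Since $m\le2\sqrt\kappa$, the total discarded weight is at most $16mL/\delta\le32\kappa/65<\kappa/2$. Some connections therefore survive. Every arm of a surviving connection is linked to arms of surviving connections of at least $2m$ customers. We use only surviving connections from here on.

*Step 4: a path through many branch nodes.* We construct connections $p_1,p_2,\dots$ of distinct customers, with branch nodes $j_1,j_2,\dots$, and paths $Q_1,Q_2,\dots$ with two properties.

- (i) $Q_i$ costs at most $2\delta i$. It consists of a path $Q_i^-$ from $j_1$ to $j_i$ that contains $j_1,\dots,j_i$, followed by an arm $\alpha_i$ of $p_i$.
- (ii) If an arm of $p$ is linked to $\alpha_i$, then $P_p$ avoids $Q_i^-$.

Start with any $p_1$ and let $Q_1$ be one of its arms. Property (ii) follows from (6).

Let $i<m$. Choose connections $p$ of $m$ distinct new customers, each with an arm $\beta$ linked to $\alpha_i$. For each such $p$, (ii) and (6) show that $\bar\beta$ avoids $Q_i$. Follow $Q_i$ to its first node on $P_p$. This node comes after $j_i$ and lies on $\beta$. From there follow $P_p$ through $j_p$ to the end of $\bar\beta$. The result is a path satisfying (i) for $i+1$, with $p_{i+1}=p$ and $\alpha_{i+1}=\bar\beta$. If it satisfies (ii) for one of the chosen $p$, we continue with it.

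Otherwise, each chosen $p$ has a connection $p'$ that violates (ii). An arm of $p'$ is linked to $\bar\beta$, so $P_{p'}$ avoids $\beta$ by (6). The violation thus means that $P_{p'}$ meets $Q_i$. Start at a node of $\alpha_i\cap\beta$ and follow $P_p$ through $j_p$ to the first node on $P_{p'}$, which lies on $\bar\beta$. Then follow $P_{p'}$ to $Q_i$. This gives a path through $j_p$ of cost at most $4\delta$ with both ends on $Q_i$.

Buy the cycles of $p_1$ and $p_i$, the path $Q_i$, these $m$ paths, and the $m$ branch lines. Lemma 8, applied first to $Q_i$ and then to the $m$ paths, shows that $m$ customers are served. The cost is at most $4L+7\delta m$, which is excluded.

The construction therefore reaches $i=m$. Now the cycles of $p_1$ and $p_m$, the path $Q_m$, and $m$ branch lines serve $m$ customers at cost at most $4L+3\delta m$. This is the final contradiction. ∎

**Theorem 11** *Every instance of $b_{\max}$-SNDP, in the OPT or the SST variant, satisfies*

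$$\mathrm{opt}=O\bigl(\sqrt{|C|}\bigr)\cdot z_{\rm Col}.$$

*Hence no relaxation exceeds $z_{\rm dCol}$ by more than a factor $O(\sqrt{|C|})$. By Theorem 7(a), this order is attained.*

**Proof** Take an optimal LP solution of (Col). Leave the customers with $y_k<1/2$ unserved. Their prizes total at most twice the prize term of the objective.

Normalize the weights of every other customer to one and double $x$, so that the capacity constraints still hold. Let $L$ be the cost of the doubled vector. If $L=0$, these customers can be served for free. Otherwise delete all connections that cost more than $2L$. By Markov's inequality, (W) holds.

Apply Lemma 10 repeatedly to the customers not yet served, always with the same $x$. When $\kappa$ of them remain, the cost per newly served customer is at most $4L/m+7\delta\le459L/\sqrt\kappa$. The union of the subgraphs serves them all and costs at most

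$$459L\sum_{\kappa=1}^{|C|}\kappa^{-1/2}\le918L\sqrt{|C|}.$$

Since $L$ is twice the edge term of the LP objective, the claim follows. ∎

### 6.2 Instances without Branch Lines

For Steiner trees, directing the relaxation brings the integrality gap below two [1]. For completeness, we show that this does not extend to type-2 customers. The example adds a hub to the classical cycle instance for undirected Steiner relaxations.

**Theorem 12** *In the OPT variant with positive lengths and $b_{\max}(k)=0$ for all $k\in C_2$, the supremum of $\mathrm{opt}/z_{\rm dCol}$ is two.*

**Proof** For node-connectivity requirements in $\{0,1,2\}$, Fleischer, Jain and Williamson [6] find a solution costing at most twice the value of the set-pair relaxation. Each connection satisfies the set-pair inequalities of its customer. In a solution of (Col), the vector $x$, truncated at one, dominates a convex combination of each customer's connections. It is therefore feasible for that relaxation, and $\mathrm{opt}\le2z_{\rm Col}\le 2z_{\rm dCol}$.

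For the lower bound, take a cycle with unit costs through $r$ and $n\ge2$ type-2 customers. Join a new hub node to all nodes of this cycle by free edges. Every solution stays connected when the hub is deleted, so $\mathrm{opt}\ge n$.

Each customer has two cycles that run from $r$ along the rim, in one of the two directions, and return from the customer through the hub. Give both orientations of both cycles weight $1/4$. Then $a=1/4$ on rim arcs and $a=1/2$ on hub arcs is feasible for (1)–(4). Thus $z_{\rm dCol}\le(n+1)/2$. ∎

## 7 Conclusions and Future Work

The near-integrality of (dCol) observed in [12] does not carry over to the worst case, even in comparison with a compact and widely used model. On hop-constrained trees with $H\ge4$, layering improves the bound by a worst-case factor of exactly $H-2$. Measured in the number of customers, the best gain of any formulation for the full problem is $\Theta(\sqrt{|C|})$, and layering already achieves it on hop instances.

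Three questions remain open. First, for $H=3$ the proof of Lemma 1 gives an upper bound of two, and we do not know the exact ratio. Second, Theorem 7(b) loses $\varepsilon$ in the exponent to keep the graphs polynomial in size, and this loss may be avoidable. Third, our instances with large ratio are far from street networks, so it would be useful to know the ratio on planar graphs with costs proportional to lengths.
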